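\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\smin}{\sigma_{\min}}

\title{Recursively Self-Preconditioned SPA\\ Is as Robust as Ideally Preconditioned SPA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The successive projection algorithm (SPA) searches for the pure pixels of a near-separable matrix $WH+N$ with $r$ endmembers. Its tolerance to noise deteriorates with the condition number of $W$. The ideal preconditioner $W^{-1}$ would allow column-wise noise of order $\smin(W)/\sqrt r$, but it is unknown, and the preconditioner based on semidefinite programming is known to allow $\smin(W)/r^{3/2}$. Gillis and Ma analyzed SPA preconditioned with its own output, and remarked that repeating this operation does not improve their error bound. We prove that repetition does improve the noise bound, up to the ideal order. For every invertible $W$, $\mathcal{O}(\log r)$ passes identify all endmembers at noise level $c\,\smin(W)/\sqrt r$, with the error bound of the ideal preconditioner. No preconditioning of SPA tolerates more noise, up to the absolute constant $c$. We also show that the recursion is necessary. The noise tolerated by two passes, uniformly in $W$, is $e^{-\Theta(r)}\smin(W)$. For $t$ passes it is $\exp(-r^{\Theta(1/t)})\smin(W)$, up to a factor $\log r$ in the exponent. In particular, our number of passes is optimal up to a factor $\log\log r$.
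\end{abstract}

\section{Introduction}

In the linear mixing model of hyperspectral imaging, the spectrum of each pixel is a weighted average of the spectra of $r$ materials, the endmembers. The weights are called abundances. If every material fills at least one pixel on its own, the image can be unmixed by locating these pure pixels; see~\cite{Ma14}. The same problem is studied under the name of near-separable nonnegative matrix factorization~\cite{AGKM}. We work with the usual model.

\begin{assumption}[Near-Separable Matrix]\label{ass}
We observe $\tilde X=WH+N\in\R^{m\times n}$. The matrix $W\in\R^{m\times r}$ has rank $r\ge2$. The matrix $H\ge0$ has column sums at most one and contains $I_r$ as a submatrix. Each column of $N$ has Euclidean norm at most $\epsilon$, where $\epsilon>0$.
\end{assumption}

\begin{definition}\label{def:id}
An index set $\K$ \emph{identifies the endmembers} if it can be ordered as $j_1,\dots,j_r$ with $H(i,j_i)>1/2$ for all $i$.
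\end{definition}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\kappa(W)=\sigma_{\max}(W)/\smin(W)$. Logarithms are natural. As in~\cite{GM,GV15}, the analysis is carried out for $m=r$. The case $m>r$ is treated in Corollary~\ref{cor:m}.

\subsection{Successive Projection Algorithm}

SPA~\cite{Ar01} performs $r$ steps. Each step selects a column of largest norm, and replaces all columns with their projections onto the orthogonal complement of that column. This is also the selection rule of QR with column pivoting~\cite{BuG}. Ties may be broken arbitrarily throughout the paper. Gillis and Vavasis~\cite{GV14} proved that, if $\epsilon\le\mathcal{O}(\smin(W)/(\sqrt r\,\kappa^2(W)))$, the selected columns approximate those of $W$ with error $\mathcal{O}(\epsilon\kappa^2(W))$. Endmembers often have similar spectra, which makes the dependence on $\kappa(W)$ a serious restriction.

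\subsection{Preconditioning}

Preconditioning means running SPA on $Q\tilde X$ for a suitable matrix $Q$. The benchmark is $Q=W^{-1}$, which allows $\epsilon\le\mathcal{O}(\smin(W)/\sqrt r)$ and gives error $\mathcal{O}(\epsilon\kappa(W))$~\cite[Section~1.2.1]{GM}.

Gillis and Vavasis~\cite{GV15} approximate this matrix by computing a minimum volume ellipsoid with a semidefinite program (SDP). Their noise bound is a factor $r$ below the benchmark. Mizutani~\cite{Mi} analyzed the same method for $m\ge r$ under the condition $\|N\|\le\smin(W)/(1225\sqrt r)$, which constrains the whole noise matrix rather than each column.

Gillis and Ma~\cite{GM} studied cheaper alternatives. One is pre-whitening, whose bounds depend on the number of pixels. Another takes for $Q$ the inverse of the columns returned by SPA. Following~\cite{BG}, we call this method SPA$^2$. It has the benchmark error, but was only shown to tolerate as much noise as SPA. Barbarino and Gillis~\cite{BG} later proved that the error bounds of SPA, SPA$^2$ and SDP-preconditioned SPA are tight. Table~\ref{tab} collects the bounds.

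\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}
\hline
Preconditioning & Allowed $\epsilon/\smin(W)$ & Error\\ \hline
None~\cite{GV14} & $r^{-1/2}\kappa^{-2}(W)$ & $\epsilon\kappa^2(W)$\\
Pre-whitening~\cite{GM} & $r^{-1/2}(n-r+1)^{-3/2}$ & $\epsilon\kappa(W)(n-r+1)^{3/2}$\\
SPA~\cite{GM} & $r^{-1/2}\kappa^{-2}(W)$ & $\epsilon\kappa(W)$\\
SDP~\cite{GV15} & $r^{-3/2}$ & $\epsilon\kappa(W)$\\
Recursive SPA (Theorem~\ref{th:main}) & $r^{-1/2}$ & $\epsilon\kappa(W)$\\ \hline
Ideal, $Q=W^{-1}$ & $r^{-1/2}$ & $\epsilon\kappa(W)$\\ \hline
\end{tabular}
\caption{Robustness guarantees for SPA when $m=r$, up to absolute constants.}
\label{tab}
\end{table}

\subsection{Motivation and Contribution of the Paper}

Our starting point is a pair of remarks in~\cite[Section~4.1]{GM}. The first is that SPA$^2$ withstands much more noise in experiments than its analysis predicts. The second is that the construction can be repeated, as in Alg.~\ref{alg}, but that this brought no significant gain in the experiments and none in the error bound.

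\renewcommand{\thealgorithm}{Rec-SPA}
\begin{algorithm}[ht]
\caption{-- Recursively Self-Preconditioned SPA~\cite[Section~4.1]{GM}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Matrix $\tilde X\in\R^{r\times n}$ of rank $r$, number of passes $t_{\max}$.
\ENSURE Index set $\K_{t_{\max}}$.
\STATE $\K_1=\text{SPA}(\tilde X,r)$.
\FOR{$t=2,\dots,t_{\max}$}
\STATE $\K_t=\text{SPA}\big(\tilde X(:,\K_{t-1})^{-1}\tilde X,\,r\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis in~\cite{GM} is local: it needs the first pass to have succeeded. We give a global analysis, in which the first pass may return any invertible submatrix. There are two main results.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ with the following property. Let $\tilde X$ satisfy Assumption~\ref{ass} with $m=r$ and
\[
\epsilon\le c\,\frac{\smin(W)}{\sqrt r}.
\]
Then, for every $t\ge4\log r+C$, the set $\K_t$ can be ordered as $j_1,\dots,j_r$ so that, for all $i$,
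\[
H(i,j_i)\ge1-\frac{36\,\epsilon}{\smin(W)}
\qquad\text{and}\qquad
\|\tilde X(:,j_i)-W(:,i)\|\le73\,\epsilon\,\kappa(W).
\]
\end{theorem}

The total cost is $\mathcal{O}(nr^2\log r)$ arithmetic operations, whatever the value of $\kappa(W)$, and the algorithm needs no estimate of $\epsilon$ or $\smin(W)$. The noise bound is larger than that of~\cite{GV15} by a factor of order $r$. It cannot be improved by any preconditioning of SPA, except for the value of $c$ (Proposition~\ref{prop:barrier}). We have not optimized $c$, and the value given by our proof is very small.

The second result describes what fewer passes can achieve. Let $\tau_t(r)$ be the supremum of the numbers $\tau$ such that $\K_t$ identifies the endmembers for all inputs with $m=r$ and $\epsilon\le\tau\smin(W)$. No restriction is placed on $\kappa(W)$ or $n$.

\begin{theorem}\label{th:passes}
There is an absolute constant $C$ such that, for all $r\ge2$ and $t\ge2$,
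\[
\max\left\{\frac{4^{-r}}{7r^{5/2}},\ \exp\left(-Cr^{C/t}\log r\right)\right\}
\ \le\ \tau_t(r)\ \le\
\min\left\{\frac1{\sqrt r},\ C\exp\left(-\frac{r^{1/(t-1)}}{400}\right)\right\}.
\]
\end{theorem}

Thus the second pass already removes $\kappa(W)$ from the noise bound, but at an exponential price in the rank: $\tau_2(r)=e^{-\Theta(r)}$. To tolerate any inverse polynomial noise level, $\Omega(\log r/\log\log r)$ passes are required.

Section~\ref{sec:one} studies one pass with an arbitrary preconditioner. Section~\ref{sec:rec} proves Theorem~\ref{th:main}, and Section~\ref{sec:tight} completes the proof of Theorem~\ref{th:passes}. The proofs use only standard linear algebra.

\section{Analysis of a Single Pass}\label{sec:one}

\subsection{Change of Variables}

Let $m=r$ and put
\[
\nu=\frac{3\epsilon}{\smin(W)},\qquad \delta=\nu\sqrt r .
\]
We assume $\delta\le1$. As in~\cite{Mi}, we absorb the noise of the pure pixels into the basis. Let $\tilde W=W+N_0$ be the submatrix of $\tilde X$ corresponding to the submatrix $I_r$ of $H$. Then $\smin(\tilde W)\ge\smin(W)-\epsilon\sqrt r\ge\frac23\smin(W)$, and
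\[
\tilde W^{-1}\tilde X=H+\tilde W^{-1}(N-N_0H).
\]
We call the columns of this matrix the \emph{data points}. They include the unit vectors $e_1,\dots,e_r$. Each has the form $y=h+\xi$, where $h$ is the corresponding column of $H$ and $\|\xi\|\le\nu$. In particular, $\|y\|\le1+\nu\le2$.

A \emph{pass} applies SPA to the vectors $Gy$, for some invertible matrix $G$. It selects data points $y_k=h_k+\xi_k$, $k=1,\dots,r$, numbered by step. They form an invertible matrix $Y=[y_1,\dots,y_r]$. Let $Y_t$ be this matrix for pass $t$ of Alg.~\ref{alg}. The first pass has $G=\tilde W$, and pass $t\ge2$ has $G=Y_{t-1}^{-1}$.

\subsection{Pivots and Dual Vectors}

Let $GY=UR$ be the QR factorization with positive diagonal. The \emph{pivots} $\rho_k=R(k,k)$ are nonincreasing in $k$. The \emph{dual vectors} $g_1,\dots,g_r$ are the transposed rows of
\[
\Gamma=\Diag(\rho_1,\dots,\rho_r)^{-1}U^TG .
\]
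Let $P_k$ be the orthogonal projector onto the complement of $Gy_1,\dots,Gy_{k-1}$. The selection rule says that
\begin{equation}\label{greedy}
\|P_kGy\|^2=\sum_{l\ge k}\rho_l^2\,(g_l^Ty)^2\le\rho_k^2\qquad\text{for every data point }y.
\end{equation}
For a set of steps $J$, we write $\Gamma_J$ for the corresponding rows of $\Gamma$, $Y_J$ for the corresponding columns of $Y$, and $\vol(Y_J)$ for the product of the singular values of $Y_J$. For $0<\omega\le1$, let
\[
T_k(\omega)=\{i: g_k(i)>1-\omega\}.
\]
These are the endmembers that nearly tie with the point selected at step $k$.

\begin{lemma}\label{lem:basic}
Every pass has the following properties.
\begin{enumerate}[(a)]
\item $\Gamma Y$ is upper triangular with unit diagonal, and $|g_k^Ty|\le1$ for every data point $y$. Moreover, $\|g_k\|_\infty\le1$, $\frac12\le\|g_k\|\le\sqrt r$, and $\vol(Y_J)\prod_{k\in J}\|g_k\|\ge1$ for every $J$.
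\item If the pivots of the steps in $J$ are covered by $q$ intervals of the form $[a,2a]$, then the columns of $\Gamma_J$ have norm at most $2\sqrt q$.
\item $1-\sum_{i\in T_k(\omega)}h_k(i)\le\nu\|g_k\|/\omega$.
\item If $\omega\le\frac14$, $k<l$ and $\rho_l\ge2\sqrt\omega\,\rho_k$, then $T_k(\omega)$ and $T_l(\omega)$ are disjoint.
\item Let $A>2a>0$. If $G$ has $b$ singular values larger than $a$, then the number of pivots larger than $A$ is at most
\[
b\left(1+\frac{\log(2\sqrt r)}{\log(A/(2a))}\right).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\Gamma Y=\Diag(\rho)^{-1}R$, and \eqref{greedy} gives $|g_k^Ty|\le1$. The bounds on $g_k$ follow by taking $y=e_i$ and from $g_k^Ty_k=1$. Finally, $1=\det(\Gamma_JY_J)\le\vol(\Gamma_J^T)\vol(Y_J)$, and we apply Hadamard's inequality to $\Gamma_J^T$.

(b) Apply \eqref{greedy} with $y=e_i$ at the first step whose pivot lies in $[a,2a]$. It shows that the sum of $g_l(i)^2$ over the steps with pivot in this interval is at most $4$.

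(c) Since $g_k(i)\le1$ for all $i$,
\[
\nu\|g_k\|\ge g_k^T\xi_k=1-g_k^Th_k=1-\|h_k\|_1+\sum_ih_k(i)(1-g_k(i))\ge\omega\Big(1-\sum_{i\in T_k(\omega)}h_k(i)\Big).
\]

(d) If $i$ belongs to both sets, \eqref{greedy} with $y=e_i$ gives $(1-\omega)^2\rho_l^2\le2\omega\rho_k^2$. Hence $\rho_l<2\sqrt\omega\,\rho_k$.

(e) We compare products of pivots and of singular values, as is standard for pivoted QR (see, e.g.,~\cite{Gi26}). The matrix $G-P_kG$ has rank $k-1$, so $\sigma_k(G)\le\|P_kG\|_F\le\sqrt r\rho_k$. If $p>b$ pivots exceed $A$, then
\[
A^{p-b}\prod_{k\le b}\rho_k\le\prod_{k\le p}\rho_k=\vol(G[y_1,\dots,y_p])\le2^p\prod_{k\le p}\sigma_k(G)\le(2a)^{p-b}(2\sqrt r)^b\prod_{k\le b}\rho_k .
\]
Taking logarithms gives the claim.
\end{proof}

\subsection{A Noise Bound Free of $\kappa(W)$ for Two Passes}

\begin{proposition}\label{prop:two}
If $\epsilon\le4^{-r}r^{-5/2}\smin(W)/7$, then $\K_t$ identifies the endmembers for every $t\ge2$.
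\end{proposition}

\begin{proof}
Let $Z=Y_{t-1}$, and let $\Gamma'$ be the matrix of dual vectors of pass $t-1$. The matrix $\Gamma'Z$ is unit upper triangular with entries in $[-1,1]$. By back substitution, the absolute row and column sums of its inverse are at most $2^{r-1}$; this is the classical bound for pivoted QR~\cite{GE}. Hence $\|Z^{-1}y\|=\|(\Gamma'Z)^{-1}\Gamma'y\|\le2^{r-1}\sqrt r$ for every data point $y$. In pass $t$, therefore, $\rho_1\le2^{r-1}\sqrt r$.

The columns of $P_r=P_rGZ$ have norm at most $\rho_r$, and $\|P_r\|_F=1$. Thus
\begin{equation}\label{rhomin}
\rho_r\ge r^{-1/2}.
\end{equation}
Take $\omega=4^{-r}r^{-2}$. By Lemma~\ref{lem:basic}(d), the $r$ sets $T_k(\omega)$ are disjoint. By Lemma~\ref{lem:basic}(c), $h_k$ has mass at least $1-\delta/\omega\ge4/7$ on $T_k(\omega)$. So these sets are nonempty, hence they are distinct singletons, and the result follows.
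\end{proof}

\section{Analysis of Recursive Preconditioning}\label{sec:rec}

In this section, $\delta$ is at most a sufficiently small absolute constant, and so is $\nu\le\delta$. The letter $C$ denotes absolute constants that may change from line to line. They do not depend on how small $\delta$ is taken. Put
\[
\Lambda=\log\frac1\nu,\qquad \theta=\frac{\log r}{2\Lambda}\le1,\qquad \eta=\frac{\log\Lambda}{\Lambda}.
\]
Note that $\log(2\sqrt r)\le\Lambda$, and that $\eta$ is as small as we wish.

We measure the quality of a selection by its \emph{impurity}
\[
s(Y)=\min_\pi\sum_{k=1}^r\big(1-h_k(\pi(k))\big)^2\ \le r,
\]
where $\pi$ ranges over the permutations of $\{1,\dots,r\}$. A step is \emph{large} if $\rho_k>\nu^{-1/10}$, and \emph{huge} if $\rho_k>\nu^{-20}$. The numbers of large and huge steps of a pass are denoted by $p$ and $u$. The proof has three parts.
\begin{itemize}
\item The impurity of the output is essentially at most $2p$ (Lemma~\ref{lem:imp}).
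\item The output has few very small singular values: essentially, at most $3/5$ for each huge step (Lemma~\ref{lem:sv}).
\item Small singular values of the output control the large and huge steps of the next pass, by Lemma~\ref{lem:basic}(e). Hence $u$ and the impurity decay geometrically (Section~\ref{sec:final}).
\end{itemize}
The argument counts the ill-conditioned directions. It does not need the condition number to decrease from one pass to the next.

\subsection{Bounding the Impurity}

A step is \emph{clean} if $\|g_k\|\le1.2$, and \emph{dirty} otherwise.

\begin{lemma}\label{lem:clean}
For a clean step $k$, the set $T_k(1/10)$ is a singleton $\{i(k)\}$, and
\[
h_k(i(k))\ge1-12\nu,\qquad\|y_k-e_{i(k)}\|\le25\nu .
\]
Distinct clean steps have distinct indices $i(k)$. If $\kappa(G)\le1.1$, all steps are clean.
\end{lemma}

\begin{proof}
The set has at most one element because $2(0.9)^2>(1.2)^2$. Lemma~\ref{lem:basic}(c) shows that it is nonempty and gives the first inequality, which implies the second. If $k<l$ are clean and $i(k)=i(l)$, then $1=g_l^T(y_l-y_k)\le60\nu$, which is false.

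Let $\kappa(G)\le1.1$ and suppose that the steps before $k$ are clean. The vectors $y_1,\dots,y_{k-1}$, together with the unused unit vectors, form a matrix within $25\delta$ of a permutation matrix. An unused unit vector is thus at distance at least $1-25\delta$ from the span of $y_1,\dots,y_{k-1}$. Hence $\rho_k\ge(1-25\delta)\smin(G)$, and $\|g_k\|\le\|G\|/\rho_k\le1.2$.
\end{proof}

From now on we consider a pass $t\ge2$, with $Z=Y_{t-1}$, $G=Z^{-1}$ and $Y=Y_t$. Let $S$ be any number with
\[
1+s(Z)+s(Y)\le S\le4r .
\]
Since $\Gamma Z=\Diag(\rho)^{-1}U^T$, the vectors $Z^Tg_k$ are orthogonal and have norms $1/\rho_k$.

Permuting the columns of $Z$ changes neither the selection, nor the pivots, nor $\Gamma$. We may therefore order the columns $z_i$ of $Z$ according to the optimal permutation in $s(Z)$. Then
\begin{equation}\label{decomp}
Z=I_r-F+E,\qquad\sum_i\|F(:,i)\|_1^2\le4s(Z),\qquad\|E(:,i)\|\le\nu,\qquad\|E\|_F\le\delta .
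\end{equation}
The set $B_Z=\{i:\|F(:,i)\|_1>1/8\}$ has at most $256S$ elements. By Lemma~\ref{lem:basic}(a),
\begin{equation}\label{outside}
|g_k(i)|\le|g_k^Tz_i|+\tfrac18+\delta\le|g_k^Tz_i|+\tfrac14\qquad\text{for all $k$ and all }i\notin B_Z .
\end{equation}
Let $\hat Y=[\hat y_1,\dots,\hat y_r]$ be $Y$ reordered in the same way. It satisfies the analogues of \eqref{decomp} and \eqref{outside}, with a set $B_Y$ of at most $256S$ elements.

\begin{lemma}\label{lem:transfer}
Let $A$ be a matrix with $r$ columns, each of norm at most $\mu$. Then
\begin{equation}\label{transfer}
\max\big\{\|A-AZ\|_F,\ \|A-A\hat Y\|_F\big\}\le3\mu\sqrt S+2\delta\|AZ\| .
\end{equation}
In particular, if the columns of $\Gamma_J$ have norm at most $\mu$, then
\begin{equation}\label{energy}
\sum_{k\in J}\|g_k\|^2\le8\sum_{k\in J}\rho_k^{-2}+18\mu^2S .
\end{equation}
Moreover, every step $k$ satisfies
\begin{equation}\label{pivots}
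\rho_k^{-2}\le1+\frac{145\,S}{r-k+1}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{decomp}, both norms on the left of \eqref{transfer} are at most $2\mu\sqrt S+\delta\|A\|$. This bound for $Z$ implies $\|A\|\le2\|AZ\|+4\mu\sqrt S$. Substituting it back gives \eqref{transfer}. Consequently $\|A\|_F\le2\|AZ\|_F+3\mu\sqrt S$, which for $A=\Gamma_J$ gives \eqref{energy}.

For \eqref{pivots}, let $d=r-k+1$ and take $A=P_kZ^{-1}$ and $\mu=\rho_k$. Then $AZ=P_k$ has rank $d$, and \eqref{transfer} gives $\|AZ-A\hat Y\|_F\le6\rho_k\sqrt S+4\delta$. In $k-1$ positions the column of $A\hat Y$ is zero. In the other $d$ positions the column of $AZ$ has norm at most $\rho_k$, by \eqref{greedy}. Therefore
\[
d=\|AZ\|_F^2\le d\rho_k^2+72S\rho_k^2+32\delta^2 .
\]
As $32\delta^2\le\frac12$, we obtain $\rho_k^{-2}\le(d+72S)/(d-\frac12)\le1+145S/d$.
\end{proof}

We record three consequences, writing $\log_+x=\max(\log x,0)$:
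\begin{align}
\#\{k:\rho_k\le a\}&\le Ca^2S&&\text{for }0<a\le0.9,\label{count}\\
\sum_k\log_+(1/\rho_k)&\le C\sqrt{rS},\label{logminus}\\
\sum_{k\in J}\|g_k\|^2&\le8|J|+C\Lambda S&&\text{if $J$ contains no huge step.}\label{nonhuge}
\end{align}
The first is immediate from \eqref{pivots}, and the second follows from \eqref{pivots} and $\frac12\log(1+x)\le\sqrt x$. For the third, the pivots in question lie in $[\nu,\nu^{-20}]$ by \eqref{rhomin}. By Lemma~\ref{lem:basic}(b), we may take $\mu^2=C\Lambda$ in \eqref{energy}, while \eqref{pivots} gives $\sum_{k\in J}\rho_k^{-2}\le|J|+C\Lambda S$.

\begin{lemma}\label{lem:imp}
The pass has at most $CS$ dirty steps, and
\begin{align}
s(Y)&\le2p+144\delta^2+C\nu^{1/5}S,\label{imp}\\
\log\frac1{|\det Y|}&\le C\Lambda\sqrt{rS}.\label{det}
\end{align}
\end{lemma}

\begin{proof}
Call a step \emph{regular} if $\nu^{1/10}<\rho_k\le\nu^{-1/10}$, and write $T_k=T_k(\sqrt\nu)$. Since $\nu^{1/5}\ge2\nu^{1/4}$, Lemma~\ref{lem:basic}(d) shows that the sets $T_k$ of the regular steps are disjoint. If $T_k$ is empty, then $\|g_k\|^2\ge1/\nu$ by Lemma~\ref{lem:basic}(c). By \eqref{nonhuge}, at most $C\nu\Lambda S$ regular steps have an empty $T_k$.

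\emph{Dirty steps.} The matrix $Z$ has at most $4\|Z-I_r\|_F^2\le CS$ singular values below $\frac12$. Lemma~\ref{lem:basic}(e), with $a=2$ and $A=\nu^{-1/10}$, gives $p\le CS$. If a regular step has $\rho_k>8$, then $|g_k^Tz_i|\le\frac18$ for all $i$, so $T_k\subseteq B_Z$ by \eqref{outside}. By disjointness and the bound on empty sets, there are at most $CS$ such steps. Together with \eqref{count}, this shows that all but $CS$ steps belong to
\[
M=\{k:0.9\le\rho_k\le8\}.
\]
By Lemma~\ref{lem:basic}(b), the columns of $\Gamma_M$ have norm at most $4$. Put $\Delta_k=\|g_k-Z^Tg_k\|$. Using \eqref{transfer} with $A=\Gamma_M$, we get
\begin{equation}\label{middle}
\|g_k\|\le\rho_k^{-1}+\Delta_k,\qquad\sum_{k\in M}\Delta_k^2\le CS .
\end{equation}
A dirty step in $M$ has $\Delta_k>0.08$. Hence there are at most $CS$ dirty steps in total.

\emph{Impurity.} Let $n_1$ be the number of steps that are not regular or have an empty $T_k$. By \eqref{count} and the first paragraph, $n_1\le p+C\nu^{1/5}S$. The other $r-n_1$ steps have disjoint nonempty sets $T_k\subseteq\{1,\dots,r\}$, so at most $n_1$ of these sets have two or more elements.

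Match each regular step whose $T_k$ is a singleton with the element of $T_k$, and complete this to a permutation arbitrarily. The arbitrarily matched steps contribute at most $2n_1$ to the impurity. Among the others, a clean step has $T_k=\{i(k)\}$ and contributes at most $144\nu^2$. A dirty step contributes at most $\nu\|g_k\|^2$, by Lemma~\ref{lem:basic}(c). By \eqref{nonhuge}, these last contributions sum to at most $C\nu\Lambda S$. This proves \eqref{imp}.

\emph{Determinant.} By Lemma~\ref{lem:basic}(a) and \eqref{middle},
\[
\log\frac1{|\det Y|}\le\sum_k\log\|g_k\|\le CS\log r+\sum_{k\in M}\big(\log_+(1/\rho_k)+\Delta_k\big).
\]
Now \eqref{det} follows from $S\le4r$, \eqref{logminus} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Bounding the Number of Small Singular Values}

The bound \eqref{det} is too weak to count small singular values when $S$ is much smaller than $r$. Instead, we show that the near dependences in $Y$ are essentially confined to $\mathcal{O}(S)$ columns, and we bound the volume of these columns. The role of \eqref{det} is only to limit the range of the pivots.

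Write $s_t=s(Y_t)$ and, for $t\ge3$,
\[
S_t=1+s_{t-2}+s_{t-1}+s_t .
\]
Let $p_t$ and $u_t$ be the numbers of large and huge steps of pass $t$.

\begin{lemma}\label{lem:sv}
Let $t\ge3$ and $\frac1{20}\le\beta\le\frac35$. The number $b$ of singular values of $Y_t$ below $\nu^\beta$ satisfies
\[
b\le\frac{0.36}{\beta}\,\theta\,u_t+C\eta S_t .
\]
\end{lemma}

\begin{proof}
We use the notation of the previous subsection with $S=S_t$, and put $\lambda=\nu^\beta$.

\emph{Part 1: the dirty steps involve few endmembers.} Let $B$ be the union of the sets $T_k(1/2)$ over all dirty steps $k$. We claim that $|B|\le CS$.

Suppose first that $r-k+1\ge S$. Then $\|Z^Tg_k\|^2\le146$ by \eqref{pivots}. Every $i\in T_k(1/2)\setminus B_Z$ has $|g_k^Tz_i|\ge\frac14$ by \eqref{outside}, so there are at most $C$ such indices for each of the at most $CS$ dirty steps.

Suppose next that $r-k+1<S$. Every $i\in T_k(1/2)\setminus B_Y$ has $g_k^T\hat y_i\ne0$. Since $\Gamma Y$ is upper triangular, $\hat y_i$ is selected at step $k$ or later. Over all such $k$, this leaves fewer than $S$ possible indices $i$. The claim follows.

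Let $L$ be the set of clean steps with $i(k)\notin B$, let $\mathcal I=\{i(k):k\in L\}$, and let $J$ be the set of all other steps. Then $|J|\le CS$. By Lemma~\ref{lem:clean},
\begin{equation}\label{goodblock}
\smin(Y(\mathcal I,L))\ge\tfrac12,\qquad\|Y_L\|\le2 .
\end{equation}
(If $L$ is empty, the terms involving it below are absent.) We also have
\begin{equation}\label{coupling}
\|Y(\mathcal I,k)\|\le50\nu\|g_k\|\qquad\text{for }k\in J .
\end{equation}
For a dirty step, this follows from Lemma~\ref{lem:basic}(c), since $T_k(1/2)$ is disjoint from $\mathcal I$. For a clean step in $J$, it follows from Lemma~\ref{lem:clean}, since $i(k)\notin\mathcal I$. In both cases we use $\|g_k\|\ge\frac12$.

\emph{Part 2: most dual vectors in $J$ are not too long.} We have $\prod_k\rho_k=|\det Y|/|\det Z|$ and $\log|\det Y|\le r\nu\le\sqrt r$. Apply \eqref{det} to pass $t-1$, which is allowed with the same $S$, and \eqref{logminus} to pass $t$. This gives
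\[
\sum_k\log_+\rho_k\le C\Lambda\sqrt{rS}.
\]
Hence the set $J_0=\{k\in J:\log\rho_k>\Lambda^2\sqrt{r/S}\}$ has at most $CS/\Lambda$ elements. Split $J'=J\setminus J_0$ into its huge steps $J_1$ and its other steps $J_2$.

The squared column norms of $\Gamma_{J_1}$ are at most $C\Lambda^2\sqrt{r/S}$, by Lemma~\ref{lem:basic}(b). They are also at most $|J_1|\le CS$, because the entries of $\Gamma$ lie in $[-1,1]$. Since $\min(\sqrt{r/S},S)\le r^{1/3}$, \eqref{energy} and \eqref{nonhuge} give
\begin{equation}\label{J12}
\sum_{k\in J_1}\|g_k\|^2\le C\Lambda^2r^{1/3}S,\qquad\sum_{k\in J_2}\|g_k\|^2\le C\Lambda S .
\end{equation}
Use the inequality $\log x\le\log a+x^2/a^2$, with $a=\Lambda r^{1/6}$ on $J_1$ and $a=\Lambda$ on $J_2$. As $|J_1|\le u_t$ and $|J'|\le CS$, Lemma~\ref{lem:basic}(a) yields
\begin{equation}\label{localvol}
\log\frac1{\vol(Y_{J'})}\le\sum_{k\in J'}\log\|g_k\|\le\frac{u_t}{6}\log r+CS\log\Lambda .
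\end{equation}

\emph{Part 3: most small singular values of $Y$ appear in $Y_{J'}$.} By \eqref{coupling}, \eqref{J12} and $r\le\nu^{-2}$,
\[
\|Y(\mathcal I,J')\|_F^2\le C\Lambda^2\nu^{4/3}S .
\]
Since $\lambda^2\ge\nu^{6/5}$, this matrix has at most $C\Lambda^2\nu^{2/15}S\le CS/\Lambda$ singular values above $\lambda$. Intersecting three subspaces, we obtain a subspace of $\R^r$, of dimension $q\ge b-CS/\Lambda$, whose vectors $x$ satisfy
\[
\|Yx\|\le\lambda\|x\|,\qquad x_{J_0}=0,\qquad\|Y(\mathcal I,J')x_{J'}\|\le\lambda\|x\| .
\]
For such a vector, $Yx=Y_Lx_L+Y_{J'}x_{J'}$. Restricting to the rows in $\mathcal I$ and using \eqref{goodblock}, we get $\|x_L\|\le4\lambda\|x\|$. Therefore $\|x_{J'}\|\ge0.9\|x\|$ and
\[
\|Y_{J'}x_{J'}\|\le9\lambda\|x\|\le10\lambda\|x_{J'}\| .
\]
So $Y_{J'}$ has $q$ singular values that are at most $10\lambda$. Since $\log\sigma\le\sigma^2$, the logarithms of its other singular values sum to at most $\|Y_{J'}\|_F^2\le CS$. Comparing with \eqref{localvol},
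\[
q\,(\beta\Lambda-\log10)\le\tfrac13\theta\Lambda u_t+CS\log\Lambda .
\]
For large $\Lambda$ we have $\beta\Lambda-\log10\ge\frac{25}{27}\beta\Lambda$, and the lemma follows.
\end{proof}

\subsection{Robustness of Recursive SPA}\label{sec:final}

We prove Theorem~\ref{th:main} with a more precise number of passes. Let
\[
\zeta=\max\left\{\tfrac34\theta,\ \eta^{1/5}\right\}\le\tfrac34 .
\]
We show that its conclusion holds whenever
\begin{equation}\label{time}
t\ge\frac{\log r}{\log(1/\zeta)}+C_0,
\end{equation}
for an absolute constant $C_0$. This suffices, because $1/\log(4/3)<4$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $t\ge3$, and let $b_t(\beta)$ be the number of singular values of $Y_t$ below $\nu^\beta$. Lemma~\ref{lem:basic}(e), applied to $G=Y_t^{-1}$, gives
\[
u_{t+1}\le\tfrac{20}{19}\,b_t(3/5),\qquad p_{t+1}\le30\,b_t(1/20).
\]
We bound the right-hand sides by Lemma~\ref{lem:sv}. We then apply \eqref{imp} to pass $t+1$ with $S=1+s_t+s_{t+1}$, and move the term $C\nu^{1/5}s_{t+1}$ to the left. For an absolute constant $C_1\ge1$, this gives
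\begin{equation}\label{rec}
u_{t+1}\le\tfrac23\theta u_t+C_1\eta S_t,\qquad
s_{t+1}\le C_1\left(\theta u_t+\eta S_t+\delta^2\right).
\end{equation}

Put $\alpha_t=r\zeta^{t-3}+\sqrt\eta+2\delta^2$. We claim that $u_t\le\alpha_t$ and $s_t\le2C_1\alpha_t$ for all $t\ge1$. For $t\le3$ this holds because $\alpha_t\ge r$. Suppose that it holds up to some $t\ge3$. The sequence $\alpha_t$ is decreasing, with $\alpha_{t-2}\le\zeta^{-3}\alpha_{t+1}\le\eta^{-3/5}\alpha_{t+1}$ and $\eta\le\sqrt\eta\,\alpha_{t+1}$. Hence
\[
C_1\eta S_t\le C_1\eta(1+6C_1\alpha_{t-2})\le7C_1^2\eta^{2/5}\alpha_{t+1}\le\tfrac19\alpha_{t+1}.
\]
Also $\theta u_t\le\frac43\zeta\alpha_t\le\frac43\alpha_{t+1}$. Then \eqref{rec} gives
\[
u_{t+1}\le\left(\tfrac89+\tfrac19\right)\alpha_{t+1},\qquad
s_{t+1}\le C_1\left(\tfrac43+\tfrac19+\tfrac12\right)\alpha_{t+1}\le2C_1\alpha_{t+1},
\]
which proves the claim.

If $t$ satisfies \eqref{time} with $C_0$ large enough, the claim gives $s_{t-1}\le10^{-4}$. By \eqref{decomp}, $Y_{t-1}$ is then within $0.02+\delta$ of a permutation matrix, so $\kappa(Y_{t-1})\le1.1$. By Lemma~\ref{lem:clean}, all steps of pass $t$ are clean. Thus $\K_t$ can be ordered with $H(i,j_i)\ge1-12\nu=1-36\epsilon/\smin(W)$. Finally,
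\[
\|\tilde X(:,j_i)-W(:,i)\|\le\epsilon+\|W\|\,\|H(:,j_i)-e_i\|_1\le\epsilon+24\nu\|W\|\le73\,\epsilon\,\kappa(W).\qedhere
\]
\end{proof}

\begin{remark}
The proof never uses the value of $G$ in the first pass. The recursion may therefore start from any invertible submatrix of $\tilde X$. At the noise level of Theorem~\ref{th:main}, all of its fixed points and cycles consist of correct selections. Volume maximization by single exchanges, as in N-FINDR~\cite{Wi}, lacks this property. Take $r=3$ and the data points $e_i$ and $(1+\nu)(e_i+e_j)/2$, $i<j$. Starting from the three perturbed midpoints, every exchange with a pure pixel divides the determinant by $1+\nu$ in absolute value, however small $\nu$ is.
\end{remark}

Since Theorem~\ref{th:main} controls the abundances, it carries over to $m>r$ after noise filtering.

\begin{corollary}\label{cor:m}
Let $\tilde X$ satisfy Assumption~\ref{ass} with $m\ge r$, $\|N\|\le\smin(W)/4$ and $\epsilon\le c\,\smin(W)/(2\sqrt r)$. Let $U_r$ contain its $r$ leading left singular vectors. For $t\ge4\log r+C$, pass $t$ of Alg.~\ref{alg} on $U_r^T\tilde X$ identifies the endmembers, and the corresponding columns of $\tilde X$ have error $\mathcal{O}(\epsilon\kappa(W))$.
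\end{corollary}

\begin{proof}
Let $P=I_m-U_rU_r^T$. Then $\|P\tilde X\|\le\|N\|$, because $WH$ has rank $r$. Hence $\|PW\|\le\|PWH\|\le2\|N\|$, and $\smin(U_r^TW)\ge\smin(W)/2$. Theorem~\ref{th:main}, applied to $U_r^T\tilde X$, gives $H(i,j_i)\ge1-72\epsilon/\smin(W)$. The error bound follows as above.
\end{proof}

\section{Tightness of the Analysis}\label{sec:tight}

\subsection{The Noise Level}

The obstruction at $\smin(W)/\sqrt r$ is elementary: the noise can make the pure pixels linearly dependent.

\begin{proposition}\label{prop:barrier}
There is an input with $m=r$ and $\epsilon=\smin(W)/\sqrt r$ such that, for every matrix $Q$, SPA applied to $Q\tilde X$ fails to identify the endmembers.
\end{proposition}

\begin{proof}
Let $e$ be the vector of all ones. Take $W=I_r$, $H=[I_r,\ e/r]$ and $\tilde X=[I_r-ee^T/r,\ e/r]$. The first $r$ columns of $\tilde X$ sum to zero. SPA selects linearly independent columns, so it misses one of them. The last column has no abundance above $1/2$.
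\end{proof}

\subsection{The Number of Passes}

We build inputs on which the recursion makes a mistake at a prescribed pass. The main tool enlarges an input so that its whole trajectory is delayed by one pass. It uses a variant of Kahan's triangular matrix~\cite{Ka}, on which column pivoting overlooks a near dependence; see also~\cite{GE}. We tune these dependences so that the second pass sees exactly the original input.

In this subsection, $\nu>0$ is a free parameter, $\Lambda=\log(1/\nu)$ and $\ell=\lceil40\Lambda\rceil$. An \emph{admissible pair of order $d$} consists of
\begin{itemize}
\item an invertible matrix $G\in\R^{d\times d}$ with $\kappa(G)\le\nu^{-3/4}$, and
\item a finite set $\mathcal Y\subset\R^d$ of points $h+\xi$ with $h\ge0$, $\|h\|_1=1$ and $\|\xi\|\le2\nu$, which includes the unit vectors (with $\xi=0$).
\end{itemize}
A \emph{run} on the pair is an execution of Alg.~\ref{alg} on the columns $Gy$, $y\in\mathcal Y$, with any tie-breaking.

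\begin{lemma}\label{lem:delay}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $(G,\mathcal Y)$ be admissible of order $d$, with $\nu\sqrt d\le c_0$. Then there is an admissible pair $(G',\mathcal Y')$ of order $d(\ell+1)$, where $\mathcal Y'$ contains $\mathcal Y$ padded with zeros, such that the following holds. For every run on the new pair there is a run on the old pair such that, for all $t\ge1$, pass $t+1$ of the new run selects all the points selected by pass $t$ of the old run.
\end{lemma}

\begin{proof}
Scale $G$ so that $\smin(G)=1$. Let $\sigma_i\in[1,\nu^{-3/4}]$ be its singular values, and $v_i$ the corresponding orthonormal right singular vectors.

\emph{The new points.} For $0\le\gamma\le\frac1{20}$, define $a=a(\gamma)\in\R^\ell$ by
\[
a_j=\gamma(1+\gamma)^{-j}\quad(j<\ell),\qquad a_\ell=(1+\gamma)^{1-\ell}.
\]
Its entries sum to one, and $a_k=\gamma\sum_{j>k}a_j$ for $k<\ell$. The continuous function
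\[
\psi(\gamma)=\frac{\sqrt{(1+\nu)^{-2}+\|a\|^2}}{4a_\ell}
\]
satisfies $\psi(0)<1$ and $\psi(\frac1{20})\ge1.05^{\ell-1}/8\ge\nu^{-7/4}$. We can thus choose $\gamma_i$ with $\psi(\gamma_i)=\sigma_i/\nu$. The vector $a^i=a(\gamma_i)$ satisfies
\begin{equation}\label{ai}
4a^i_\ell\le\sqrt2\,\nu,\qquad\|a^i\|^2\le\|a^i\|_\infty\le\tfrac1{20}.
\end{equation}
Add $d\ell$ coordinates, with unit vectors $e_{ij}$ for $i\le d$ and $j\le\ell$. Let $\mathcal Y'$ consist of the old points, the vectors $e_{ij}$, and
\[
f_i=(1+\nu)\Big(\sum_{j=1}^\ell a^i_je_{ij}+4a^i_\ell v_i\Big),\qquad i=1,\dots,d .
\]
By \eqref{ai}, $f_i$ is within $2\nu$ of the abundance vector $\sum_ja^i_je_{ij}$.

\emph{The new matrix.} The enlarged space is the orthogonal sum of $d$ blocks, where block $i$ has the orthonormal basis $v_i,e_{i1},\dots,e_{i\ell}$. The matrix $G'$ maps the blocks to mutually orthogonal copies of $\R^{\ell+1}$. It sends $x_0v_i+\sum_{j\ge1}x_je_{ij}$ to $(w_0\phi_0,\dots,w_\ell\phi_\ell)$, where
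\[
\phi_0=\frac1{1+\nu}\sum_{j\ge1}x_j,\qquad
\phi_k=x_k-\gamma_i\sum_{j>k}x_j\quad(1\le k<\ell),\qquad
\phi_\ell=x_\ell-\frac{x_0}4,
\]
and the weights are $w_0=1$ and $w_k=\sqrt\nu\,(1-\frac1{400})^{k-1}$ for $k\ge1$. Note that $w_\ell\ge\nu^{5/8}$.

The map $x\mapsto\phi$ has entries in $[-1,1]$. To invert it, observe that the sums $\Sigma_k=\sum_{j\ge k}x_j$ satisfy $\Sigma_1=(1+\nu)\phi_0$ and $\Sigma_{k+1}=(\Sigma_k-\phi_k)/(1+\gamma_i)$ for $1\le k<\ell$, and that $x_0=4(x_\ell-\phi_\ell)$. So the entries of the inverse are at most $12$ in absolute value. Hence
\[
\kappa(G')\le12(\ell+1)^2\nu^{-5/8}\le\nu^{-3/4},
\]
and the new pair is admissible.

\emph{First pass.} In the image of block $i$, we have $G'f_i=(1,0,\dots,0)$ and
\[
G'e_{ij}=\big((1+\nu)^{-1},\,-\gamma_iw_1,\dots,-\gamma_iw_{j-1},\,w_j,\,0,\dots,0\big).
\]
For $1\le k<\ell$ we have $\gamma_i^2w_k^2<w_k^2-w_{k+1}^2$. By telescoping, the coordinates $k,\dots,\ell$ of $G'e_{ij}$ form a vector of norm less than $w_k$ if $1\le k<j$, and equal to $w_k$ if $k=j$. In particular, $\|G'e_{ij}\|^2\le(1+\nu)^{-2}+\nu<1$. An old point $y$ has $\|G'y\|=w_\ell\|y\|/4<w_\ell$.

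It follows that, within each block, SPA selects $f_i,e_{i1},\dots,e_{i\ell}$ in this order, with pivots $w_0,\dots,w_\ell$, and that it selects no old point. Let $Z$ be the matrix of selected points.

\emph{Second pass.} The vectors $Z^{-1}f_i$ and $Z^{-1}e_{ij}$ form an orthonormal basis, and
\[
Z^{-1}v_i=\frac1{4a^i_\ell}\Big(\frac{Z^{-1}f_i}{1+\nu}-\sum_ja^i_jZ^{-1}e_{ij}\Big).
\]
The vectors $Z^{-1}v_i$ are thus orthogonal, with norms $\psi(\gamma_i)=\sigma_i/\nu$. Therefore
\[
\|Z^{-1}x\|=\|Gx\|/\nu\qquad\text{for all $x$ in the old space }\R^d .
\]
While fewer than $d$ points have been selected, all of them old, some old unit vector is at Euclidean distance at least $1/\sqrt d$ from their span. Its residual norm is at least $1/(\nu\sqrt d)>1$, whereas the new points have residual norm at most $1$. So the first $d$ steps reproduce a first pass on the old pair.

After these steps, all the vectors $Z^{-1}v_i$ have been projected out, and the blocks no longer interact. Suppose that $f_i$ is still unselected. Let $\mathcal R$ be the set of indices $j$ with $e_{ij}$ unselected, and put $D=(1+\nu)^{-2}+\sum_{j\in\mathcal R}(a^i_j)^2$. The squared residual norms of $f_i$ and of $e_{ij}$, $j\in\mathcal R$, are respectively
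\[
1-\frac{(1+\nu)^{-2}}D\qquad\text{and}\qquad1-\frac{(a^i_j)^2}D .
\]
The first is strictly smaller, and it vanishes when $\mathcal R$ is empty. So the remaining steps select exactly the vectors $e_{ij}$.

\emph{Later passes.} Suppose that the previous pass selected an old basis $Y$ and all the vectors $e_{ij}$. Up to a permutation of its rows, the preconditioner is $Y^{-1}\oplus I$. As long as no $f_i$ has been selected, the old and new coordinates do not interact. Let $\rho>0$ be the largest residual norm of a unit vector at the current step. Then $\rho\ge1$ if some $e_{ij}$ is unselected. By \eqref{ai} and $\|v_i\|_1\le\sqrt d$, the residual norm of $f_i$ is at most
\[
(1+\nu)\big(\|a^i\|+4a^i_\ell\sqrt d\big)\rho<\rho .
\]
Hence no $f_i$ is ever selected. The pass selects all the vectors $e_{ij}$, together with the output of a pass on $\mathcal Y$ preconditioned with $Y^{-1}$. The lemma follows by induction.
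\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:passes}]
\emph{Upper bounds.} Proposition~\ref{prop:barrier} gives $\tau_t(r)\le1/\sqrt r$. For the other bound, take $\Lambda=r^{1/(t-1)}/100$ and $\nu=e^{-\Lambda}$. We must show that $\tau_t(r)\le C\nu^{1/4}$. If $\nu\sqrt r>c_0$, this follows from the first bound. Otherwise, start from the admissible pair
\[
G=\begin{pmatrix}1&1\\ \sqrt\nu&-\sqrt\nu\end{pmatrix},\qquad
\mathcal Y=\Big\{e_1,\ e_2,\ (1+\nu)\frac{e_1+e_2}2\Big\},
\]
which is a version of the two-by-three example in~\cite[Section~5.1]{GM}. Its first pass selects the perturbed midpoint.

Apply Lemma~\ref{lem:delay} $t-1$ times. The resulting pair has order
\[
2(\ell+1)^{t-1}\le2(50\Lambda)^{t-1}\le r,
\]
and pass $t$ of every run on it selects the perturbed midpoint. Increase the order to $r$ by taking the direct sum of its matrix with a multiple of the identity that preserves the condition number, and by adding the new unit vectors as points. This does not affect the selection among the existing points.

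Let $W$ be the final matrix, and let $\tilde X$ have the columns $Wy$. Then Assumption~\ref{ass} holds with
\[
\epsilon=2\nu\|W\|\le2\nu^{1/4}\smin(W).
\]
The set $\K_t$ contains a pixel with no abundance above $1/2$, so it does not identify the endmembers.

\emph{Lower bounds.} The first is Proposition~\ref{prop:two}. It implies the second when $t\le2C_0$, provided $C$ is large enough. For $t>2C_0$, return to the notation of Section~\ref{sec:rec}, and take the noise level for which $\Lambda=C_2r^{12/t}\log r$. If the constant $C_2$ is large enough, then $\delta$ is as small as required, $\theta\le r^{-12/t}$, and $\eta^{1/5}\le\Lambda^{-1/6}\le r^{-2/t}$. Hence $\zeta\le r^{-2/t}$, and \eqref{time} holds. This gives $\tau_t(r)\ge e^{-\Lambda}/3$.
\end{proof}

\section{Conclusion and Further Research}

We have shown that $\mathcal{O}(\log r)$ passes of self-preconditioned SPA match, up to absolute constants, the noise bound and the error bound of the unknown ideal preconditioner. We have also shown that $o(\log r/\log\log r)$ passes cannot guarantee identification at any inverse polynomial noise level. The inputs that force many passes are highly structured, which is consistent with the report in~\cite{GM} that additional passes made little difference in experiments.

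The following questions remain open.
\begin{itemize}
\item At noise level $c\,\smin(W)/\sqrt r$, is the worst-case number of passes of order $\log r$, of order $\log r/\log\log r$, or in between?
\item What is the largest possible value of $c$ in Theorem~\ref{th:main}, and what is the exact exponent of $r$ in $\log(1/\tau_t(r))$ for fixed $t\ge3$?
\item For $m>r$, Corollary~\ref{cor:m} needs a bound on $\|N\|$ for the truncated SVD. Can the dimensionality reduction be built into the recursion, so that the column-wise bound is enough?
\end{itemize}

\end{document}
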